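# Sequential randomization and post-selection inference in factorial designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Design-based inference after selecting factorial effects has required the nonzero effects to be well separated from zero. We show that a change of design removes this requirement for two-factor interactions. Consider $N$ units with bounded potential outcomes whose averages have no interactions of order three or higher among $K$ factors. We construct a sequentially randomized design and a finite-sample confidence band for all $2^K$ treatment means, including the best one. Coverage needs no sparsity, heredity or minimum effect size. If $s$ interactions are nonzero, the half-width is $\{K(K+s)/N\}^{1/2}$ up to logarithmic factors, although neither the interactions nor their number is known. This width is optimal, and for $s\ge K$ it matches the error of an oracle who knows the true model. In contrast, every design fixed in advance has worst-case error at least $\min(s,K^{3/2})/\sqrt N$ up to logarithmic factors, even for choosing the best combination. With three-factor interactions, no design attains the oracle rate in general.

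## 1. Introduction

### 1.1. The price of selection in factorial experiments

A $2^K$ factorial experiment has too many treatment combinations to study one at a time. Analysts therefore fit the main effects and some selected interactions, and use the fit to compare combinations and pick the best.

Shi, Wang and Ding (2025) gave this practice a design-based theory. Their inference relies on consistent selection, at least among the low-order effects, and hence on a lower bound for the nonzero effects. Their result on the best combination also needs a gap below the top combinations, and it compares only $o(\sqrt N)$ of them. They close by suggesting that a pilot study might lead to a better design.

The minimum effect size is not a technicality. Suppose $s$ interactions each lie just below the noise level $N^{-1/2}$. Selection misses them, yet they add up to $s/\sqrt N$ at a combination where their signs agree. That is exactly the combination an experimenter hopes to find. For $s\ge K$, an oracle who knew which interactions were nonzero would estimate all means with error only $\sqrt{sK/N}$.

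We ask whether the design can close this gap. Table 1 gives the answer. For example, with $s=K^{3/2}$ two-factor interactions, a fixed design needs about $K^3/\varepsilon^2$ units to find an $\varepsilon$-optimal combination. A sequential design needs about $K^{5/2}/\varepsilon^2$.

**Table 1.** Minimax error for estimating all $2^K$ means, multiplied by $\sqrt N$ and ignoring logarithmic factors. At most $s\ge K$ effects are nonzero.

| Highest order | Model | Design | Error |
|---|---|---|---|
| 2, with $s\le K^2$ | known | any | $\sqrt{sK}$ |
| 2, with $s\le K^2$ | unknown | fixed | $\min(s,K^{3/2})$ |
| 2, with $s\le K^2$ | unknown | sequential | $\sqrt{sK}$ |
| $d\ge3$, with $s\le K^{d/2}$ | unknown | any | $s$ |

### 1.2. Contributions and literature review

First, we obtain post-selection inference that is uniformly valid and has the oracle width (Theorem 1). For nonadaptive data, such guarantees are generally impossible (Leeb and Pötscher, 2005; Nickl and van de Geer, 2013; Cai and Guo, 2017). The bias from many small aligned effects also drives the rates of Collier, Comminges and Tsybakov (2017). Our design does not identify the omitted effects. It searches for combinations at which they add up, corrects the fit there, and stops when it can certify that none remains. The guarantee rests on randomization alone, in the finite-population framework of Dasgupta, Pillai and Rubin (2015).

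Second, we determine when sequential experimentation helps (Theorems 2 and 3). The idea goes back to Box and Wilson (1951), but the closest minimax results find little gain.

- Adaptivity improves sparse estimation in squared error by at most a logarithmic factor (Arias-Castro, Candès and Davenport, 2013).
- With main effects only, it helps by at most logarithmic factors in finding the best combination (Maiti, Xu and Jamieson, 2026).
- Van Doornmalen et al. (2026) study uniform estimation of low-degree and of sparse Boolean polynomials, with lower bounds that allow adaptive queries.

Huang et al. (2021) and Rajaraman et al. (2024) obtain polynomial gains for low-rank or single-index responses on the Euclidean ball. Wen et al. (2026) propose a two-stage factorial design under a low-rank model. To our knowledge, no polynomial gain was known under effect sparsity, where the interaction matrix can have full rank.

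Third, we provide two tools. One is a noisy power method that works on the cube for an arbitrary interaction matrix. It builds on Hardt and Price (2014) and Huang et al. (2021), and its new ingredient is a growth inequality for increasing diagonal rescalings. The other is a likelihood ratio bound that transfers guarantees from independent sampling to sequential randomization of a finite population. Its proof follows the entropy proof of Brègman's theorem (Radhakrishnan, 1997; Anari and Rezaei, 2019). Han and Niles-Weed (2024) give related comparisons for permutation mixtures.

Two further ingredients are borrowed. Correcting a fit by multiplicative weights whenever a violated query is found comes from private data release (Hardt and Rothblum, 2010). A rate of the form $\sqrt{sK}$ arises there for the cuts of a graph (Gupta, Roth and Ullman, 2012; Eliáš et al., 2020). Our lower bound matches moments as in Cai and Low (2011), a method that arXiv:2612.11476 applies to adaptive designs with main effects.

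### 1.3. Notation

We write $\|\cdot\|_p$ for vector norms and $e_j$ for coordinate vectors. For a function on treatment combinations, $\|\cdot\|_\infty$ is its largest absolute value. For a matrix $R$, let
$$|R|_1=\sum_{j,k}|R_{jk}|,\qquad \|R\|_\square=\max_{x,y\in[-1,1]^K}x^\top Ry .$$
The letters $c$ and $C$ denote positive absolute constants that may change between lines.

## 2. Setup

### 2.1. Potential outcomes and factorial effects

Let $K,N\ge2$ and $\mathcal T=\{-1,1\}^K$. Unit $i$ has fixed potential outcomes $Y_i(z)$ for $z\in\mathcal T$, with average $\bar Y(z)=N^{-1}\sum_iY_i(z)$. For $\mathcal K\subset\{1,\dots,K\}$, define
$$g_{\mathcal K}(z)=\prod_{j\in\mathcal K}z_j,\qquad \tau_{\mathcal K}=2^{-K}\sum_z g_{\mathcal K}(z)\bar Y(z).$$

**Condition 1 (Bounded outcomes).** $|Y_i(z)|\le1$ for all $i$ and $z$.

**Condition 2 (Second-order hierarchy).** $\tau_{\mathcal K}=0$ whenever $|\mathcal K|\ge3$.

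Condition 2 restricts only the averages. Individual units may have interactions of every order. Let $A$ be the symmetric matrix with zero diagonal and entries $A_{jk}=\tau_{\{j,k\}}$. Under Condition 2,
$$\bar Y(z)=\tau_\varnothing+\sum_j\tau_{\{j\}}z_j+\tfrac12z^\top Az .$$
We measure sparsity by
$$s_N=\sum_{j<k}\min\{1,\sqrt N|A_{jk}|\}.$$
This is at most the number of nonzero interactions, and it can be small even if none of them is zero.

### 2.2. Treatment assignment

A *sequential design* treats each unit at most once. It chooses the next unit and its treatment using past outcomes and external random numbers. A design is *fixed* if these choices do not depend on outcomes. Fixed designs include full and fractional factorials with any pattern of replication.

Our design takes the units in uniformly random order. Let $Z_t$ be the treatment of the $t$th unit. We convert its outcome into a random sign $B_t$ whose conditional mean is one third of that outcome, and we use only these signs. In the *independent model*, $B_t$ instead has mean $\bar Y(Z_t)/3$ given $Z_t$ and the past. Write $\mathbb P$ for the actual law and $\mathbb P_{\rm ind}$ for the law in the independent model.

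**Proposition 1 (Transfer to the finite population).** Assume Condition 1. For any rule that chooses treatments from past signs and external random numbers, and any event $E$ determined by the signs and those random numbers,
$$\mathbb P(E)\le(N+1)\,\mathbb P_{\rm ind}(E).$$

## 3. A sequential selection procedure

Fix $\alpha\in(0,1)$ and set
$$\ell=\log(KN/\alpha),\quad T=\lceil20\ell\rceil,\quad \lambda=5\sqrt\ell,\quad \kappa=17\sqrt{\ell/N}.$$
For a batch size $n$, set
$$\eta=96\sqrt{\ell/n},\qquad h=10\sqrt T\,\eta,\qquad \Delta=\lambda Kh .$$

### 3.1. Measuring interactions by tilted randomization

Given $y\in[-1,1]^K$, take $n$ new units. For each unit, draw a fair sign $\omega$ and assign the factors independently with means $\omega y_j/2$. Every assignment probability is then between $1/4$ and $3/4$. Let $\hat M(y)$ be the average over the batch of the vectors
$$\left(\frac{6\,\omega B Z_j}{1+\omega y_jZ_j/2}\right)_{j=1}^K .$$
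In the independent model, $\hat M(y)$ is unbiased for $Ay$. We call one such batch a *measurement*.

### 3.2. Checking a fitted model

Algorithm 1 examines the residual $R=A-\hat A$ of a symmetric fit $\hat A$. It either certifies that $\|R\|_\square$ is small or returns a witness $(x,y)$ with $x^\top Ry$ large.

**Algorithm 1 (Check).** Input: $\hat A$ and $n$. Set $D_0=0$. For $t=1,\dots,T$, do the following.

1. Perform $T$ runs of length $t$, each with new units and new random numbers. A run starts from $X_0=0$. For $u=1,\dots,t$ it computes
$$W_u=\hat M(X_{u-1})-\hat AX_{u-1}+h\xi_u,\qquad \xi_u\sim\mathcal N(0,I_K).$$
If $\|W_u\|_1>3\Delta$, stop and return the witness $(\operatorname{sign}W_u,X_{u-1})$. Otherwise, if $u<t$, let $X_u$ be $D_u^{-1}W_u$ with its entries truncated to $[-1,1]$.
2. Let $b_j$ be the largest value of $|W_{t,j}|$ over these runs. Set $D_t=D_{t-1}+2\lambda\operatorname{diag}(b_1,\dots,b_K)$.

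If no witness is found, return *pass*.

Algorithm 1 makes at most $T^3$ measurements. An ordinary power method can concentrate on a few factors and leave the cube. The diagonal matrices $D_t$ prevent this, and because they only increase, they do not destroy the growth of the iterates.

### 3.3. Selection and correction

For $\beta>0$ and a $K\times K$ matrix $U$, define $H_\beta(U)_{jk}=\beta\sinh U_{jk}\big/\sum_{j',k'}\cosh U_{j'k'}$. Let $J=\lceil\log_2K\rceil+1$.

**Algorithm 2 (Sequential design and confidence band).**

1. *Pilot.* Assign $\lceil N/2\rceil$ units independent uniform treatments. For $|\mathcal K|\le2$, let $\hat\tau_{\mathcal K}$ be the average of $3B_tg_{\mathcal K}(Z_t)$.
2. *Selection.* Let $\hat A_0$ be the matrix of estimated interactions, with zero diagonal and with all entries of absolute value at most $2\kappa$ set to zero.
3. *Correction.* For $m=1,2,4,\dots,2^{J-1}$, set $n=\lfloor N/(2JmT^3)\rfloor$, $\beta=6\kappa mK$ and $U=0$. If $n=0$, go to Step 4. Otherwise repeat the following $m$ times.
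   - Run Algorithm 1 with $\hat A=\hat A_0+H_\beta(U)$.
   - On a witness $(x,y)$, add $\frac{\Delta}{2\beta}(xy^\top+yx^\top)$ to $U$.
   - On *pass*, stop and output
$$\hat\mu(z)=\hat\tau_\varnothing+\sum_j\hat\tau_{\{j\}}z_j+\tfrac12z^\top\hat Az,\qquad \hat w=(K+1)\kappa+6\lambda T^2\Delta .$$
4. If nothing has passed, output $\hat\mu=0$ and $\hat w=1$.

The algorithm uses at most $N$ units and runs in time polynomial in $K$, $N$ and $\ell$. It is not given the sparsity.

## 4. Inference without selection consistency

**Theorem 1 (A valid band of oracle width).** Assume Conditions 1 and 2. With probability at least $1-\alpha$ over the randomization, the output of Algorithm 2 satisfies both
$$\max_{z\in\mathcal T}|\hat\mu(z)-\bar Y(z)|\le\hat w
\qquad\text{and}\qquad
\hat w\le C\ell^6\sqrt{\frac{K(K+s_N)}{N}} .$$
On the same event it makes at most $C\ell^3(1+s_N/K)$ measurements.

Theorem 1 holds for every finite population satisfying the two conditions. Sparsity affects only the width, and the selected model may be wrong.

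The rate has a simple explanation. After selection, the residual has $|R|_1$ of order $s_N/\sqrt N$. Multiplicative weights reduces $\|R\|_\square$ to $\varepsilon$ after about $s_N^2/(N\varepsilon^2)$ witnesses. Each witness costs about $K^2/\varepsilon^2$ units. Setting the total cost equal to $N$ gives $\varepsilon^2\approx s_NK/N$.

Because the band is simultaneous, it covers parameters chosen after seeing the data.

**Corollary 1 (General parameters and the best combination).** On the event of Theorem 1, the following hold.

(i) For every weighting vector $f\in\mathbb R^{\mathcal T}$, we have $|f^\top\hat\mu-f^\top\bar Y|\le\|f\|_1\hat w$.

(ii) Let $\mathcal T'\subset\mathcal T$ be any nonempty set of feasible combinations, and let $\hat z$ maximize $\hat\mu$ over $\mathcal T'$. Then $[\hat\mu(\hat z)\pm\hat w]$ contains both $\bar Y(\hat z)$ and $\max_{z\in\mathcal T'}\bar Y(z)$.

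Corollary 1 is immediate from the band. It allows ties and any number of competing combinations.

**Remark 1 (Higher-order nuisance effects).** Suppose that only the effects of order greater than some known $d\ge2$ vanish. A modified measurement gives Theorem 1 for the second-order part $\sum_{|\mathcal K|\le2}\tau_{\mathcal K}g_{\mathcal K}$, with the bound on the width multiplied by $d-1$. This covers the targets of the under-selection strategy of Shi, Wang and Ding (2025) with two selected levels. Section A.4 gives the details.

## 5. Limits of fixed and sequential designs

Let $\mathcal P_d(s)$ be the set of populations that satisfy Condition 1, have no effects of order above $d$, and have at most $s$ nonzero effects besides $\tau_\varnothing$. Our lower bounds use only populations in which treatment effects are constant across units.

**Theorem 2 (Optimality of the width).** Let $K$ be sufficiently large and $N\ge K^3$. Consider any sequential design.

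(i) For $K\le s\le K^2$ and any estimator $\hat\mu$, some population in $\mathcal P_2(s)$ has
$$\mathbb P\Big\{\|\hat\mu-\bar Y\|_\infty\ge c\sqrt{sK/(N\log N)}\Big\}\ge1/3 .$$
This holds even if the experimenter is told which effects are nonzero.

(ii) Suppose a band $\hat\mu\pm\hat w$ has simultaneous coverage at least $0.9$ whenever Conditions 1 and 2 hold. Then some population in $\mathcal P_2(0)$ has
$$\mathbb P\{\hat w\ge cK/\sqrt{N\log N}\}\ge1/2 .$$

Thus both terms in the width of Theorem 1 are necessary. The next theorem shows that sequential assignment and the restriction to order two are necessary as well.

**Theorem 3 (When selection has a price).** Consider either

(a) $d=2$, $s_*=\min(s,K^{3/2})$, $N\ge K^3$, and any fixed design; or

(b) $d\ge3$, $s_*=\min(s,K^{d/2})$, $N\ge K^d$, and any sequential design.

Let $K$ be sufficiently large given $d$, and let $s\ge K\log^7K$. For any rule that chooses a combination $\hat z$, some population in $\mathcal P_d(s)$ has
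$$\mathbb P\left\{\max_z\bar Y(z)-\bar Y(\hat z)\ge\frac{c\,s_*}{\log^3K\,\sqrt{N\log N}}\right\}\ge\frac12 .$$
The same bound, with a smaller $c$, holds for the error $\|\hat\mu-\bar Y\|_\infty$ of any estimator.

Take $N$ polynomial in $K$ and $s=K^a$ with $1<a<2$. Theorems 1 and 3(a) then show that sequential randomization beats every fixed design by a power of $K$. Heredity does not change this, since adding arbitrarily small known main effects makes the populations in (a) obey strong heredity. The remaining upper bounds in Table 1 are standard and are recorded in Section A.4.

## 6. Discussion

For two-factor interactions, the cost of not knowing the model comes from fixing the design in advance. A sequential design removes that cost up to logarithmic factors and certifies its own accuracy.

The result concerns rates. We have not optimized the constants or the factor $\ell^6$, and we make no claim about performance at the values of $K$ in current conjoint experiments. The gain is polynomial when $\log N=K^{o(1)}$, so it concerns experiments much smaller than the full factorial. Computing the band is efficient, but maximizing $\hat\mu$ is a separate combinatorial problem.

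Three questions remain open. We do not know how few stages suffice, and in particular how much a single pilot study can achieve. Theorem 2 proves optimality for the band, but not for the weaker task of choosing a good combination. Finally, we have not determined the sequential rate for $d\ge3$ and $s>K^{d/2}$.

## References

Anari, N. and Rezaei, A. (2019). A tight analysis of Bethe approximation for permanent. *FOCS*.

Arias-Castro, E., Candès, E. J. and Davenport, M. A. (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory* 59.

Box, G. E. P. and Wilson, K. B. (1951). On the experimental attainment of optimum conditions. *J. R. Stat. Soc. B* 13.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

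Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.

Dasgupta, T., Pillai, N. S. and Rubin, D. B. (2015). Causal inference from $2^K$ factorial designs by using potential outcomes. *J. R. Stat. Soc. B* 77.

Eliáš, M., Kapralov, M., Kulkarni, J. and Lee, Y. T. (2020). Differentially private release of synthetic graphs. *SODA*.

Gupta, A., Roth, A. and Ullman, J. (2012). Iterative constructions and private data release. *TCC*.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Hardt, M. and Price, E. (2014). The noisy power method: a meta algorithm with applications. *NeurIPS*.

Hardt, M. and Rothblum, G. N. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.

Huang, B., Huang, K., Kakade, S. M., Lee, J. D., Lei, Q., Wang, R. and Yang, J. (2021). Optimal gradient-based algorithms for non-concave bandit optimization. arXiv:2107.04518.

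Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory* 21.

Maiti, A., Xu, Y. and Jamieson, K. (2026). On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.

Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. *Ann. Statist.* 41.

*Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity* (2026). arXiv:2612.11476.

Radhakrishnan, J. (1997). An entropy proof of Bregman's theorem. *J. Combin. Theory A* 77.

Rajaraman, N., Han, Y., Jiao, J. and Ramchandran, K. (2024). Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.

Shi, L., Wang, J. and Ding, P. (2025). Forward selection and post-selection inference in factorial designs. *Ann. Statist.* 53. arXiv:2301.12045.

van Doornmalen, J., Molina, M., Verdugo, V. and Verschae, J. (2026). Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319.

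Wen, X., Chen, X., Sun, W. W. and Zhang, Y. (2026). Policy-aware design of large-scale factorial experiments. arXiv:2604.08804.

# Supplementary material

Section A proves the upper bounds, and Section B proves the lower bounds.

## A. Proofs of the upper bounds

### A.1. Proof of Proposition 1

We may assume that all $N$ units are used. Condition on the external random numbers, which do not include the order of the units or the coins producing the signs. A sign sequence $b$ then determines the treatments $z_1,\dots,z_N$, and
$$\frac{\mathbb P(B=b)}{\mathbb P_{\rm ind}(B=b)}=\frac{\operatorname{per}M}{N!},\qquad M_{ti}=\frac{3+b_tY_i(z_t)}{3+b_t\bar Y(z_t)},$$
where $\operatorname{per}M=\sum_\pi\prod_tM_{t,\pi(t)}$. The entries of $M$ lie in $[1/2,2]$ and every row sums to $N$. It suffices to show that $\operatorname{per}M\le(N+1)!$.

Let $\nu(\pi)=\prod_tM_{t,\pi(t)}/\operatorname{per}M$. Fix an ordering $\prec$ of the rows. In that order, give each row $t$ an unused column $i$ with probability proportional to $M_{ti}$. This produces $\pi$ with probability $\prod_tM_{t,\pi(t)}/S_t$, where $S_t=\sum_{t'\succeq t}M_{t,\pi(t')}$. The Kullback–Leibler divergence between $\nu$ and this law is nonnegative, so
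$$\log\operatorname{per}M\le\mathbb E_\nu\sum_t\log S_t .$$

Now average over a uniformly random ordering, with $\pi$ and $t$ fixed. The number $k$ of rows $t'\succeq t$ is uniform on $\{1,\dots,N\}$. Given $k$, the mean of $S_t$ is
$$M_{t,\pi(t)}+\frac{k-1}{N-1}\big(N-M_{t,\pi(t)}\big)=k+\big(M_{t,\pi(t)}-1\big)\frac{N-k}{N-1}\le k+1 .$$
Jensen's inequality gives $\log\operatorname{per}M\le\sum_{k=1}^N\log(k+1)$. ∎

### A.2. Three lemmas

Throughout this subsection we work in the independent model and put $\delta=e^{-8\ell}$.

**Lemma S1 (Measurement error).** Let $\zeta=\hat M(y)-Ay$. If $y$ and a vector $a$ are determined before the measurement, then $|a^\top\zeta|\le\eta\|a\|_2$ with conditional probability at least $1-2\delta$.

*Proof.* For one unit, put $S_j=Z_j/(1+\omega y_jZ_j/2)$. Given $\omega$, the $S_j$ are independent and lie in $[-2,2]$, with $\mathbb ES_j=0$ and $\mathbb E Z_jS_j=1$. Hence
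$$\mathbb E(3BS_j\mid\omega)=\tau_{\{j\}}+\omega(Ay)_j/2,$$
and so $\mathbb E(6\omega BS)=Ay$.

Let $\|a\|_2=1$ and $V=6\omega B\,a^\top S$, so that $|V|=6|a^\top S|$. Symmetrization and Hoeffding's lemma give
$$\mathbb Ee^{\theta(V-\mathbb EV)}\le\mathbb E\cosh(2\theta V)=\mathbb E\cosh(12\theta\,a^\top S)\le e^{288\theta^2}.$$
The average of $n$ independent copies therefore deviates by more than $\eta$ with probability at most $2e^{-n\eta^2/1152}=2\delta$. ∎

**Lemma S2 (Growth under increasing rescalings).** Let $R$ be symmetric, and let $0\prec D_1\preceq\dots\preceq D_T$ be diagonal. If $\|R\|_\square\ge2\operatorname{tr}D_T$, then some $y\in\{-1,1\}^K$ satisfies
$$\|D_1^{-1}R\,D_2^{-1}R\cdots D_{T-1}^{-1}R\,y\|_2\ge2^{T-1}.$$

*Proof.* Choose a sign vector $y$ with $\|Ry\|_1=\|R\|_\square$. Set $x_T=y$, $x_u=D_u^{-1}Rx_{u+1}$ and $r_u=(x_u^\top D_ux_u)^{1/2}$. Then $r_T^2=\operatorname{tr}D_T$. By Cauchy–Schwarz,
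$$r_{T-1}^2=\sum_j\frac{(Ry)_j^2}{(D_{T-1})_{jj}}\ge\frac{\|Ry\|_1^2}{\operatorname{tr}D_T}\ge4r_T^2 .$$
For $2\le u\le T-1$, the symmetry of $R$ and the ordering $D_{u-1}\preceq D_{u+1}$ give
$$r_u^2=x_u^\top Rx_{u+1}=x_{u-1}^\top D_{u-1}x_{u+1}\le r_{u-1}r_{u+1}.$$
Thus $r_{u-1}/r_u\ge r_u/r_{u+1}\ge2$, and $r_1\ge2^{T-1}r_T$. Finally, $r_1^2\le\|x_1\|_2^2\operatorname{tr}D_T=\|x_1\|_2^2\,r_T^2$. ∎

**Lemma S3 (Correctness of the check).** Let $\hat A$ be symmetric and determined before Algorithm 1 starts, and put $R=A-\hat A$. With conditional probability at least $1-8KT^4\delta$, both statements below hold.

(i) Any returned witness satisfies $x^\top Ry\ge\Delta$.

(ii) If the algorithm passes, then $\|R\|_\square\le12\lambda T^2\Delta$.

*Proof.* **Step 1: the good event.** The matrices $D_t$ are almost surely positive definite for $t\ge1$. For $i\le u$, define
$$\Pi_{u,u}=I,\qquad \Pi_{u,i}=RD_{u-1}^{-1}\cdots RD_i^{-1},\qquad v_{u,j}^2=h^2\sum_{i\le u}\|\Pi_{u,i}^\top e_j\|_2^2 .$$
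For $u\le t$, these are determined before the runs of length $t$ begin.

Within a run, let $\zeta_i$ be the error of the $i$th measurement and put $W_u^\circ=h\sum_{i\le u}\Pi_{u,i}\xi_i$. Given the past, $W^\circ_{u,j}\sim\mathcal N(0,v_{u,j}^2)$, independently across the runs of length $t$. We regard all the $\xi$'s as drawn, even if the algorithm stops early. Require the following for all runs and indices.

- (E1) $|e_j^\top\Pi_{u,i}\zeta_i|\le\eta\|\Pi_{u,i}^\top e_j\|_2$.
- (E2) $|W^\circ_{u,j}|\le4\sqrt\ell\,v_{u,j}$ and $|\xi_{u,j}|\le4\sqrt\ell$.
- (E3) For each $t$ and $j$, some run of length $t$ has $|W^\circ_{t,j}|\ge0.6\,v_{t,j}$.

There are at most $4KT^4$ requirements, and each fails with probability at most $2\delta$. For (E1) this is Lemma S1. For (E2) it is the normal tail bound. For (E3), each run succeeds with probability above $1/2$, and $2^{-T}\le\delta$.

**Step 2: witnesses.** We have $W_u=RX_{u-1}+\zeta_u+h\xi_u$. By (E1) with $i=u$ and by (E2), a witness satisfies
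$$x^\top Ry\ge3\Delta-K\eta-4\sqrt\ell\,Kh\ge\Delta .$$

**Step 3: no truncation occurs.** We show by induction on $t$ that $(D_t)_{jj}\ge\lambda v_{t,j}$. Assume this for all smaller indices, and consider a run of length $t$. If no truncation has occurred before step $u$, then $W_u=W_u^\circ+\sum_{i\le u}\Pi_{u,i}\zeta_i$. By (E1) and Cauchy–Schwarz,
$$|W_{u,j}-W^\circ_{u,j}|\le\eta\sqrt T\,v_{u,j}/h=v_{u,j}/10 .$$
By (E2), $|W_{u,j}|\le\lambda v_{u,j}$. For $u<t$ this is at most $(D_u)_{jj}$, so step $u$ is not truncated either. The display therefore holds at $u=t$. By (E3), $b_j\ge v_{t,j}/2$, which completes the induction.

**Step 4: passing.** If the algorithm passes, every $\|W_u\|_1$ is at most $3\Delta$. Hence $\operatorname{tr}D_T\le6\lambda T^2\Delta$. Suppose that $\|R\|_\square\ge2\operatorname{tr}D_T$. Lemma S2 and Step 3 give
$$h2^{T-1}\le h\|\Pi_{T,1}^\top y\|_2\le\sum_jv_{T,j}\le\frac{\operatorname{tr}D_T}{\lambda}\le6\lambda T^2Kh .$$
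This is false, because $T\ge20\ell$, $\ell\ge1$ and $K\le e^\ell$ imply $2^{T-1}>6\lambda T^2K$. So $\|R\|_\square<2\operatorname{tr}D_T\le12\lambda T^2\Delta$. ∎

### A.3. Proof of Theorem 1

**Step 1: the good event.** Work first in the independent model. By Hoeffding's inequality, each of the at most $K^2$ pilot estimates is within $\kappa$ of its target with probability at least $1-2\delta$.

Algorithm 1 is called at most $N/T^3$ times, and $T\le N$ if it is called at all. So the pilot bounds and all conclusions of Lemma S3 hold together outside an event of probability at most
$$2K^2\delta+8KN^2\delta\le\frac{\alpha}{N+1}.$$
By Proposition 1, they hold with probability at least $1-\alpha$ under the actual randomization. The rest of the proof is deterministic.

**Step 2: coverage.** If a check passes, then for every $z$,
$$|\hat\mu(z)-\bar Y(z)|\le(K+1)\kappa+\tfrac12\|A-\hat A\|_\square\le\hat w .$$
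Otherwise the band is $[-1,1]$, which covers by Condition 1.

**Step 3: the residual after selection.** Put $R_0=A-\hat A_0$. A discarded entry has $|A_{jk}|\le3\kappa$. A retained entry has $|A_{jk}|>\kappa$ and error at most $\kappa$. In both cases,
$$|(R_0)_{jk}|\le\min(|A_{jk}|,3\kappa)\le3\kappa\min(1,\sqrt N|A_{jk}|).$$
Hence $|R_0|_1\le6\kappa s_N$.

**Step 4: few witnesses are possible.** Let $m$ be the smallest value in $\{1,2,4,\dots\}$ with $mK\ge s_N$. Then $m\le2^{J-1}$ and $m\le2(1+s_N/K)$. Suppose the algorithm reaches this level with $n\ge1$. Define
$$\Psi(U)=\beta\log\sum_{j,k}2\cosh U_{jk}-\sum_{j,k}U_{jk}(R_0)_{jk}.$$
Since $|R_0|_1\le\beta$, we have $\Psi\ge0$. Also $\Psi(0)=\beta\log(2K^2)\le2\beta\ell$.

The gradient of $\Psi$ is $H_\beta(U)-R_0=-(A-\hat A)$. Along any direction with entries in $[-1,1]$, the second derivative is $\beta$ times the variance of a variable bounded by one, so it is at most $\beta$. The matrices $U$ and $\hat A$ remain symmetric. By Lemma S3(i), each update lowers $\Psi$ by at least
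$$\frac\Delta\beta\,\Delta-\frac\beta2\Big(\frac\Delta\beta\Big)^2=\frac{\Delta^2}{2\beta}.$$
There are thus at most $4\ell\beta^2/\Delta^2$ witnesses at this level.

Now $\beta=102\,mK\sqrt{\ell/N}$. Since $n\le N/m$, we also have $\Delta\ge4800\,\ell K\sqrt{m/N}$. The number of witnesses is therefore less than $m$, and one of the $m$ checks passes.

**Step 5: width.** The algorithm stops at some level $m'\le m$. If it stops with a pass, then $n\ge N/(4Jm'T^3)$. This gives $\Delta\le C\ell^{7/2}K\sqrt{m/N}$, and so
$$\hat w\le C\ell^6K\sqrt{m/N}.$$
If it stops because $n=0$, then $N\le C\ell^4m$, and $\hat w=1$ obeys the same bound. Substituting $m\le2(1+s_N/K)$ gives the stated width. At most $2mT^3$ measurements are made. ∎

### A.4. Remark 1 and the benchmarks in Table 1

*Remark 1.* Bernstein's inequality for polynomials states that $|G'(0)|\le2(d-1)\max_{|\rho|\le1/2}|G(\rho)|$ when $\deg G\le d-1$. By the Hahn–Banach theorem, there is a signed measure $\mathsf m$ on $[-1/2,1/2]$ with total variation $\|\mathsf m\|\le2(d-1)$ and $\int G\,d\mathsf m=G'(0)$ for all such $G$.

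For each unit, draw $\rho$ from $|\mathsf m|/\|\mathsf m\|$ and assign the factors with means $\rho y_j$. Record $3BZ_j/(1+\rho y_jZ_j)$, multiplied by $\|\mathsf m\|$ and by the sign of $\mathsf m$ at $\rho$. Given $\rho$, the mean of $3BZ_j/(1+\rho y_jZ_j)$ is a polynomial in $\rho$ of degree at most $d-1$, whose derivative at zero is $(Ay)_j$. Lemma S1 therefore holds with $\eta$ multiplied by $d-1$.

The rest of the proof is unchanged, except that the fallback half-width becomes $K$. By Parseval's identity, $K$ bounds the second-order part.

*Benchmarks.* Use the pilot design alone. Suppose a known set $\mathbb M$ contains all nonzero effects, and estimate $\bar Y(z)$ by $\sum_{\mathcal K\in\mathbb M}\hat\tau_{\mathcal K}g_{\mathcal K}(z)$. In the independent model this is an average of terms with second moment $9|\mathbb M|$ and absolute value at most $3|\mathbb M|$.

Bernstein's tail bound, a union bound over $z$, and Proposition 1 give uniform error $C(x+x^2)$ with probability $1-\alpha$, where $x=\sqrt{|\mathbb M|(K+\ell)/N}$. This yields the oracle rate. Taking all effects of order at most two yields the rate $K^{3/2}/\sqrt N$. Thresholding as in Step 3 above gives error at most a constant depending on $d$ times $(s+1)\sqrt{\ell/N}$ on $\mathcal P_d(s)$.

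## B. Proofs of the lower bounds

### B.1. A common construction

Set $\sigma=(16\log N)^{-1/2}$ and $a=\sigma/\sqrt N$. For a function $f$ on $\mathcal T$, let
$$Y_i(z)=f(z)+\varepsilon_i,\qquad \varepsilon_i\overset{\rm iid}\sim\mathcal N(0,\sigma^2).$$
Then $\bar Y=f+\bar\varepsilon$, so $\bar Y$ and $f$ have the same effects apart from the intercept. If $\|f\|_\infty\le1/2$, Condition 1 holds with probability at least $1-2/N$. We extend any procedure arbitrarily to unbounded outcomes, and we may assume that it uses all units. A bound averaged over these random populations implies the same bound, less $o(1)$, for one fixed population in the class.

Under any sequential design, the observations are $f(Z_t)$ plus independent normal errors. Their law $P_f$ satisfies
$$\mathrm{KL}(P_f\|P_{f'})=\frac1{2\sigma^2}\,\mathbb E_f\sum_t\{f(Z_t)-f'(Z_t)\}^2. \tag{S1}$$

For $v\in\mathcal T$, put $p=\binom Kd$ and
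$$\phi_v(z)=p^{-1}\sum_{|\mathcal K|=d}g_{\mathcal K}(v)g_{\mathcal K}(z).$$
Then $\phi_v(v)=1$ and $|\phi_v|\le1$. For uniform $v$, we have $\mathbb E\phi_v(z)^2=1/p$ for every $z$. Comparing sampling with and without replacement gives
$$|\phi_v(z)-(v^\top z/K)^d|\le d^2/K. \tag{S2}$$

### B.2. Proof of Theorem 2

(i) Take disjoint sets of $\lfloor K/2\rfloor$ and $r=\lceil s/(4K)\rceil$ factors. Give the $s_0=\lfloor K/2\rfloor r\le s$ interactions between them independent uniform values $\theta_{jk}=\pm a/10$. Call the resulting function $f_\theta$. By Hoeffding's inequality and a union bound, $\|f_\theta\|_\infty\le a\sqrt{s_0K}/5\le1/2$ with probability $1-o(1)$.

Given $\hat\mu$, choose $\tilde\theta$ and a constant $c_0$ to minimize $\|\hat\mu-f_{\tilde\theta}-c_0\|_\infty$ over such sign patterns. Put $E=\tilde\theta-\theta$, a $\lfloor K/2\rfloor\times r$ matrix. The range of $f_{\tilde\theta}-f_\theta$ is symmetric about zero. The triangle inequality, followed by Khintchine's inequality for a uniform sign vector $y$, gives
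$$2\|\hat\mu-\bar Y\|_\infty\ge\max_y\|Ey\|_1\ge\frac1{\sqrt2}\sum_j\|E_{j\cdot}\|_2\ge\frac{|E|_1}{\sqrt{2r}} .$$

By (S1), changing one sign gives divergence $1/50$, and hence total variation at most $0.1$. Each sign of $\tilde\theta$ is therefore wrong with probability at least $0.45$. It follows that at least a tenth of the signs are wrong with probability at least $0.35/0.9>0.38$. On that event the error is at least $c\,as_0/\sqrt r\ge c\,a\sqrt{sK}$.

(ii) Take $d=2$ and $\Lambda=a\sqrt p/5$. By (S1), the average over $v$ of $\mathrm{KL}(P_0\|P_{\Lambda\phi_v})$ is $1/50$. Fix a $v$ for which the total variation is at most $0.1$. Note that $|\bar\varepsilon|\le\Lambda/4$ with probability $1-o(1)$.

Coverage under $P_{\Lambda\phi_v}$ implies that $\hat\mu(v)+\hat w\ge3\Lambda/4$ has $P_0$-probability at least $0.8-o(1)$. Coverage under $P_0$ implies that $\hat\mu(v)-\hat w\le\Lambda/4$ has $P_0$-probability at least $0.9-o(1)$. Hence $P_0(\hat w\ge\Lambda/4)\ge0.7-o(1)$. ∎

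### B.3. Proof of Theorem 3

We build an exactly sparse function that no design can distinguish from a dense multiple of $\phi_v$ plus noise unrelated to $v$.

**Step 1: sparse laws that imitate a shift.** Let $k$ be an even integer in $[\log K,\log K+2]$. Set
$$\rho=\frac{s_*}{4p},\qquad \epsilon=\frac{\rho a}{4k^3},\qquad \Lambda=\epsilon p=\frac{s_*a}{16k^3}.$$
Take the Chebyshev nodes $x_j=a\cos\{(2j+1)\pi/(2k+2)\}$ for $j=0,\dots,k$. One of them is zero. Their Lagrange polynomials are
$$L_j(x)=\frac{1+2\sum_{i=1}^kT_i(x_j/a)T_i(x/a)}{k+1},$$
where $T_i$ is the $i$th Chebyshev polynomial. So $|L_j|\le2$ on $[-a,a]$, and Markov's inequality for polynomials gives $|L_j'|\le2k^2/a$ there.

Let $X$ equal zero with probability $1-\rho$, and otherwise be uniform on the nodes. Then $X\pm\epsilon\in[-a,a]$. Define
$$\nu_\pm(\{x_j\})=\mathbb EL_j(X\pm\epsilon).$$
These masses sum to one. Each differs from $\mathbb P(X=x_j)$ by at most $2k^2\epsilon/a\le\rho/(k+1)$. Hence $\nu_\pm$ are probability measures with mass at most $2\rho$ away from zero. By Lagrange interpolation, $\nu_\pm$ has the same first $k$ moments as $X\pm\epsilon$. In particular, its mean is $\pm\epsilon$.

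**Step 2: the prior.** Draw $v$ uniformly. For $|\mathcal K|=d$, draw $\theta_{\mathcal K}$ independently from $\nu_+$ or $\nu_-$ according to the sign of $g_{\mathcal K}(v)$. Put $f=\sum\theta_{\mathcal K}g_{\mathcal K}$.

The expected number of nonzero coefficients is at most $s_*/2$. With probability $1-o(1)$ there are at most $s_*$ of them, and then $\|f\|_\infty\le s_*a\le\sigma\le1/2$.

Given $v$, the variable $f(z)$ has mean $\Lambda\phi_v(z)$ and variance at most $s_*a^2/2$. Bernstein's tail bound and a union bound show that, with probability $1-o(1)$,
$$\|f-\Lambda\phi_v\|_\infty\le3a\sqrt{s_*K}=o(\Lambda). \tag{S3}$$
The last step uses $s_*\ge K\log^7K$.

**Step 3: replacing the prior.** Fix $v$, and replace the coefficients one at a time by $X_{\mathcal K}+\epsilon g_{\mathcal K}(v)$, where the $X_{\mathcal K}$ are independent copies of $X$.

Condition on all coefficients but one. The likelihood ratio of the value $ax$ against the value zero is $\exp(xS-x^2/2)$. Under the value zero,
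$$S=\frac{1}{\sigma\sqrt N}\sum_tg_{\mathcal K}(Z_t)\varepsilon_t\sim\mathcal N(0,1),$$
with the errors indexed in order of use. This holds for every sequential design, because $g_{\mathcal K}(Z_t)$ is a sign chosen before $\varepsilon_t$ is seen.

Expand $\exp(xS-x^2/2)=\sum_jx^j\mathrm{He}_j(S)/j!$ in Hermite polynomials, which satisfy $\mathbb E|\mathrm{He}_j(S)|\le\sqrt{j!}$. The two laws of $x$ live on $[-1,1]$ and share their first $k$ moments. One replacement therefore changes the law of the data by at most $\sum_{j>k}(j!)^{-1/2}$ in total variation. All $p$ replacements together change it by $o(1)$, since $k\ge\log K$.

**Step 4: the direction cannot be found.** After the replacement, reveal all the $X_{\mathcal K}$ and subtract their contribution. The data then follow $P_{\Lambda\phi_v}$. Let $F=\{|v^\top\hat z|>K/2\}$. If $\hat z$ were independent of $v$, then $F$ would have probability at most $2e^{-K/8}$. Put
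$$I=\frac{N\Lambda^2}{2\sigma^2p}=\frac{s_*^2}{512\,k^6p}.$$

In case (a), the treatments are independent of $v$. By (S1), the mutual information between $v$ and the data is at most $\mathbb E_v\mathrm{KL}(P_{\Lambda\phi_v}\|P_0)=I=o(K)$. Fano's inequality gives
$$\mathbb P(F)\le\frac{I+\log2}{K/8-\log2}=o(1).$$

In case (b), (S1) gives $\mathbb E_v\mathrm{KL}(P_0\|P_{\Lambda\phi_v})=I=o(1)$ for every sequential design. Pinsker's inequality again gives $\mathbb P(F)=o(1)$.

**Step 5: conclusion.** The event $F$ depends only on $v$ and the data. By Step 3, it also has probability $o(1)$ under the sparse prior. Outside $F$, (S2) and (S3) give
$$\bar Y(v)-\bar Y(\hat z)\ge\Lambda\{1-2^{-d}-o(1)\}\ge\Lambda/2 .$$
This is the claimed bound. For estimation, apply it to a maximizer $\hat z$ of $\hat\mu$, whose shortfall is at most $2\|\hat\mu-\bar Y\|_\infty$. ∎
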